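\documentclass[11pt]{amsart}
\usepackage{amssymb,mathtools,fullpage,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\clarke}{\partial_{\mathrm C}}
\DeclareMathOperator{\ReLU}{ReLU}

\title{A Cone of Counterexamples to Fourier Alignment for a Single Neuron}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of Neelakantan Memana's theorem that a single ReLU
neuron trained on addition modulo a prime $p\ge5$ dies, with positive
probability, without selecting a Fourier frequency. Our initial conditions
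form an explicit open polyhedral cone. One inequality shows that every Clarke
trajectory from this cone stops in finite time, and four weights that never
move show that the limit is not a single frequency. The terminal state is
never computed, and no perturbation argument is needed. An appendix shows
that the limiting spectrum can be arbitrarily close to any prescribed one.
\end{abstract}

\maketitle

\section{Introduction}

Networks trained to add residues tend to do so with sines and cosines. Nanda,
Chan, Lieberum, Smith, and Steinhardt \cite{NCL} found such an algorithm
inside small transformers, and He, Wang, Chen, and Yang \cite{HWCY} analyzed
how the neurons of a two-layer network each come to carry one frequency.
Problem MAIS-O60 of Levine's Math for AI Safety project (see \cite{Lev} for
the project) asks whether a lone ReLU neuron almost surely does the same.

Neelakantan Memana \cite[Theorem~1.5]{NM} showed that it does not. The
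mechanism is an instance of the dying-ReLU phenomenon \cite{LSSK}: if only one
input activates the neuron, and the label of that input has the lowest output
weight, then training can switch the neuron off. The proof in
\cite[Section~2]{NM} follows a symmetric trajectory using a conserved quadratic
form and computes the Fourier spectrum of its endpoint. It then passes to an
open set of initial conditions by transversality, continuous dependence, and
the implicit function theorem. A second proof \cite[Theorem~A.2]{NM}, in an
appendix drafted by GPT-5.6 Sol, covers every Clarke trajectory and uses the
same endpoint computation and perturbation step. These are the only earlier
proofs we know of.

We keep that mechanism and shorten the argument in two ways. First, the
conserved quantity is replaced by linear inequalities that are preserved
without any symmetry, so we work on an open set from the start. Second, the
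failure of alignment is read off from weights that training does not change.
We therefore need not know where a trajectory stops, or how that point depends
on the initial condition.

\subsection{The problem}
We use the setting of \cite{NM}. Fix a prime $p\ge5$ and put $C_p=\Z/p\Z$.
The parameters are $\theta=(u,v,w)\in(\R^{C_p})^3=\R^{3p}$. The input $(a,b)$
has \emph{gate} $z_{a,b}=u(a)+v(b)$ and activation
$h_{a,b}=\ReLU(z_{a,b})=\max\{z_{a,b},0\}$, and the loss is
\begin{equation}\label{eq:loss}
\cL(\theta)=\frac1{p^2}\sum_{a,b\in C_p}
\Bigl[\log\sum_{c\in C_p}e^{h_{a,b}w(c)}-h_{a,b}\,w(a+b)\Bigr].
\end{equation}
The neuron is \emph{active} if some gate is positive, and \emph{dead}
otherwise.

The Clarke gradient $\clarke\cL(\theta)$ is the convex hull of the limits of
$\nabla\cL$ along sequences that tend to $\theta$ and avoid the hyperplanes
$\{z_{a,b}=0\}$ \cite[Theorem~2.5.1]{Cla}. A \emph{complete Clarke trajectory}
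is a locally absolutely continuous path $(\theta_t)_{t\ge0}$ with
$\dot\theta_t\in-\clarke\cL(\theta_t)$ for almost every $t$. We write time as a
subscript and often omit it, so $u(0)$ always denotes a coordinate. A
\emph{measurable assignment} is a Borel map sending each point of $\R^{3p}$ to
a complete Clarke trajectory that starts there. Probabilities refer to an
initial point $\theta_0$ with independent standard Gaussian coordinates.

For $1\le\zeta\le(p-1)/2$, the \emph{real Fourier class} $E_\zeta$ is the span
of $a\mapsto\cos(2\pi\zeta a/p)$ and $a\mapsto\sin(2\pi\zeta a/p)$. Let
$\Pi_\zeta$ be the orthogonal projection onto $E_\zeta$, and let $x^\circ$
denote $x\in\R^{C_p}$ minus its mean. If $u,v,w$ are not all constant, the
share of the energy held by $E_\zeta$ is
\[
F_\zeta(\theta)=
\frac{\|\Pi_\zeta u^\circ\|^2+\|\Pi_\zeta v^\circ\|^2+\|\Pi_\zeta w^\circ\|^2}
{\|u^\circ\|^2+\|v^\circ\|^2+\|w^\circ\|^2}.
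\]
It does not change when $\theta$ is rescaled.

\begin{definition}
We call $\theta$ \emph{pure} if $F_\zeta(\theta)=1$ for some $\zeta$. In that
case $u,v,w\in\R\mathbf 1+E_\zeta$.
\end{definition}

\begin{problem}[MAIS-O60; see {\cite[Problem~1.3]{NM}}]\label{prob}
Given that $\theta_0$ is active, does $\theta_t/\|\theta_t\|$ almost surely
converge to a pure limit as $t\to\infty$?
\end{problem}

To state the answer, put
\[
s=z_{0,0}=u(0)+v(0),\qquad g(c)=w(c)-w(0),
\]
and define two open polyhedral cones:
\begin{align*}
V&=\bigl\{\theta:\ z_{a,b}<0\text{ for all }(a,b)\ne(0,0),\quad
g(c)>|s|\text{ for all }c\ne0\bigr\},\\
U&=\bigl\{\theta\in V:\ s>0,\quad u(4)-u(1)>3\,|u(3)-u(2)|\bigr\}.
\end{align*}

\begin{theorem}\label{thm:main}
Let $p\ge5$ be prime. The open set $U$ is nonempty, its points are active, and
\[
\mathbb P(\theta_0\in U\mid\theta_0\text{ is active})>0.
\]
Every complete Clarke trajectory that starts in $U$ reaches a dead state in
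finite time and is constant afterwards. Its normalized limit exists and has
$F_\zeta<1$ for all $\zeta$. Measurable assignments exist, and for each of them
the answer to Problem~\ref{prob} is negative.
\end{theorem}

\begin{remark}
This contains \cite[Theorem~1.5]{NM} and the every-trajectory statement
\cite[Theorem~A.2(i)]{NM}. Since $U$ is a cone, it has the same probability
under $N(0,\sigma^2I)$ for all $\sigma>0$, so a small initialization does not
restore alignment. We do not revisit the persistently active, smoothed, or
discrete-time examples in the appendix of \cite{NM}.
\end{remark}

\noindent\textbf{Attribution.}
The one-gate configuration is taken from \cite{NM}. So is the observation that
the other input weights stay fixed, which serves there to keep the other gates
closed. The argument that a gate cannot enter a region where its velocity
vanishes appears in the appendix of \cite{NM}, and earlier in
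\cite[Appendix~D]{BPF}. Identity \eqref{eq:four} below is a form of the
classical linear recurrence for sinusoids.

\section{Proof of Theorem \ref{thm:main}}

\begin{lemma}\label{lem}
Let $(\theta_t)$ be a complete Clarke trajectory with $\theta_0\in V$ and
$s_0>0$. There is $T<\infty$ such that $\theta_T$ is dead and
$\theta_t=\theta_T$ for $t\ge T$. The weights $u(a)$ with $a\ne0$ never change.
\end{lemma}

\begin{proof}
On $V$ the loss is a constant plus $p^{-2}\log\sum_c e^{\ReLU(s)g(c)}$. It is
constant for $s<0$ and smooth for $s>0$, and at $s=0$ its Clarke gradient is
the segment joining the two one-sided gradients. Put
$q(c)=e^{sg(c)}/\sum_d e^{sg(d)}$. At almost every time spent in $V$ we then
have
\begin{equation}\label{eq:flow}
\dot u(0)=\dot v(0)=-\alpha\sum_{d\ne0}q(d)g(d),\qquad
\dot w(0)=\alpha s\sum_{d\ne0}q(d),\qquad
\dot w(c)=-\alpha s\,q(c)\quad(c\ne0),
\end{equation}
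and all other velocities vanish. Here $\alpha=p^{-2}$ if $s>0$, $\alpha=0$ if
$s<0$, and $\alpha\in[0,p^{-2}]$ if $s=0$.

As long as the trajectory stays in $V$, every gate is nonincreasing by
\eqref{eq:flow}. Also $s\ge0$, because $s$ starts positive and has zero
velocity wherever it is negative. Hence, for $c\ne0$,
\begin{equation}\label{eq:key}
-\dot g(c)=\alpha s\Bigl(q(c)+\sum_{d\ne0}q(d)\Bigr)
\le2\alpha\sum_{d\ne0}q(d)\,s
\le2\alpha\sum_{d\ne0}q(d)\,g(d)=-\dot s.
\end{equation}
So the quantities $-z_{a,b}$ and $g(c)-|s|$ whose positivity defines $V$ are
all nondecreasing. None of them can vanish at a first exit time, and the
trajectory stays in $V$ forever.

Let $m>0$ be the initial value of $\min_{c\ne0}(g(c)-s)$. Then $g(d)\ge m$ for
$d\ne0$ at all times, and $q(0)\le1/p\le1/2$. Thus $\dot s\le-m/p^2$ while
$s>0$, and $s$ vanishes at some time $T\le p^2s_0/m$. Being nonnegative and
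nonincreasing, $s$ remains zero. From time $T$ on, no gate is positive, and
\eqref{eq:flow} gives $\dot w=0$ and $\dot u(0)=\dot v(0)=\dot s/2=0$.
\end{proof}

\subsection{The frozen state is not pure}
Fix $\zeta$ and put $\omega=2\pi\zeta/p$. Every $x\in\R\mathbf 1+E_\zeta$
satisfies
\begin{equation}\label{eq:four}
x(4)-x(1)=(1+2\cos\omega)\bigl(x(3)-x(2)\bigr).
\end{equation}
This is clear for constants, and for $x(a)=\lambda^a$ with
$\lambda=e^{\pm i\omega}$ it reads
$\lambda^4-\lambda=(\lambda^{-1}+1+\lambda)(\lambda^3-\lambda^2)$. Hence every
pure state has $u(4)-u(1)\le3\,|u(3)-u(2)|$.

A point $\theta_0\in U$ violates this inequality. Since $p\ge5$, the residues
$1,2,3,4$ are nonzero, so by Lemma~\ref{lem} the terminal state $\theta_T$
violates it too. In particular $u_T$ is not constant. The normalized limit
$\theta_T/\|\theta_T\|$ and its energy shares are therefore defined, and
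$F_\zeta<1$ for all $\zeta$.

\subsection{Positive probability and measurability}
The open set $U$ contains the point
\[
u=(1,-2,-1,\dots,-1),\qquad v=(0,-2,\dots,-2),\qquad w=(0,2,\dots,2),
\]
with coordinates listed from $0$ to $p-1$. So $U$ has positive Gaussian
measure. Its points are active because $s>0$, and so its conditional
probability is positive as well.

We have treated all trajectories from $U$, so alignment fails on $U$ under any
measurable assignment. That such assignments exist is a general fact, which
\cite{NM} uses tacitly. Suppose that a set-valued map $G$ on $\R^n$ is upper
semicontinuous, has nonempty compact convex values, and grows at most linearly.
Then the solutions of $\dot x\in G(x)$ from a given point form a nonempty
compact subset of $C([0,\infty);\R^n)$, in the topology of locally uniform
convergence, and this set depends upper semicontinuously on the point
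\cite[Theorems~3.3.5 and~3.5.2]{Aub}. It therefore admits a Borel selection
\cite{KRN}. The map $G=-\clarke\cL$ has the first two properties because $\cL$
is locally Lipschitz \cite[Propositions~2.1.2 and~2.1.5]{Cla}. It grows at
most linearly because each partial derivative of a bracket in \eqref{eq:loss}
is at most $2\|\theta\|$ in absolute value. This completes the proof of
Theorem~\ref{thm:main}.\qed

\appendix
\section{A strengthened counterexample}

This appendix is not needed for Theorem~\ref{thm:main}. The dead neurons
constructed in \cite{NM} have limiting spectra close to the flat one,
$F_\zeta=2/(p-1)$. Lemma~\ref{lem} gives the same for any spectrum.

\begin{theorem}
Let $p\ge5$ be prime, let $(f_\zeta)_{1\le\zeta\le(p-1)/2}$ be a probability
vector, and let $\varepsilon>0$. There is a nonempty open set of active states
from which every complete Clarke trajectory stops in finite time at a dead
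state $\theta_T$ with $|F_\zeta(\theta_T)-f_\zeta|<\varepsilon$ for all $\zeta$.
\end{theorem}

\begin{proof}
In the setting of Lemma~\ref{lem}, equation \eqref{eq:flow} and the bounds
$0\le s\le g(d)$ for $d\ne0$ show that every coordinate has speed at most
$-\dot s/2$. Hence $\|\theta_T-\theta_0\|_\infty\le s_0/2$. Now put
\[
x(a)=\sum_\zeta\sqrt{f_\zeta}\,\Bigl(\cos\frac{2\pi\zeta a}{p}-1\Bigr),
\qquad\theta^*=(x,x,-x).
\]
The cosines have equal norms, so $F_\zeta(\theta^*)=f_\zeta$. We have $x(0)=0$
and, since $p$ is prime, $x(a)<0$ for $a\ne0$. Thus $\theta^*$ lies in $V$ and
has $s=0$. Choose $r>0$ so that the sup-norm ball of radius $2r$ about
$\theta^*$ lies in $V$ and satisfies $|F_\zeta-f_\zeta|<\varepsilon$ for all
$\zeta$. The set $\{\|\theta-\theta^*\|_\infty<r,\ s>0\}$ is open and nonempty.
A trajectory starting there has $s_0<2r$, so it stops inside that ball.
\end{proof}

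\end{document}
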